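# The critical step size of a Krasnoselskii-type algorithm for strongly monotone Lipschitz maps in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E$ be a real Banach space, let $A:E\to E^*$ be $k$-strongly monotone and $L$-Lipschitz, and put $\kappa=L/k$. We prove that every sequence $x_{n+1}\in x_n-\lambda J^{-1}(Ax_n)$ converges geometrically to the zero of $A$ once $\lambda L$ is below a positive number depending only on $\kappa$. The norm need not be smooth or strictly convex, and $A$ need not be a gradient. As $\kappa\to\infty$, the best such number valid for all spaces is $\exp(-\Theta(\kappa^{3/2}))$. For affine maps it is $\exp(-(\pi/2+o(1))\kappa)$. Sharpness is shown by periodic sequences in specially constructed finite-dimensional normed spaces.

**Keywords:** Strongly monotone, Lipschitz, Duality map, Step size, Hilbert transform

## Background

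Let $E$ be a real Banach space with dual $E^*$. Throughout, $A:E\to E^*$ is *strongly monotone* and *Lipschitz*: for some $0<k\le L$,

$$\langle Ax-Ay,x-y\rangle\ge k\|x-y\|^2,\qquad \|Ax-Ay\|\le L\|x-y\|\qquad\forall x,y\in E. \tag{1.1}$$

We put $\kappa=L/k$. The inverse of the normalized duality map $J$ is

$$J^{-1}f=\{v\in E:\langle f,v\rangle=\|f\|^2=\|v\|^2\}.$$

In a Hilbert space, $x_{n+1}=x_n-\lambda Ax_n$ converges to the zero of $A$ whenever $0<\lambda L<2/\kappa$ (Zarantonello 1960). The following extension is our starting point.

**Theorem 1.1** (Chidume, Bello and Usman 2015) *Let $E=L_p$, $1<p\le2$, and let $L_1$ be the Lipschitz constant of $J^{-1}$. If $0<\lambda<k/(2(L_1+1)(L+1)^2)$, then*

$$y_{n+1}=J^{-1}(Jy_n-\lambda Ay_n) \tag{1.2}$$

*converges strongly to the unique zero of $A$.*

Those authors ask whether (1.2) also converges for $p>2$. Two facts bear on this question. Call $E$ *$D$-Hilbertian* if it has an inner product norm with $\|z\|\le|z|\le D\|z\|$.

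**Theorem 1.2** (Borchard and Wachsmuth 2025, Theorem 2.6 and the remark preceding it) *If $E$ carries a map satisfying (1.1), then $E$ is $\sqrt\kappa$-Hilbertian.*

In particular, $E$ is reflexive and $J^{-1}f$ is never empty. An infinite-dimensional $L_p$ with $p\ne2$ carries no such map, so the real issue is how the admissible step depends on the norm.

The second fact is that the answer is negative in $\ell_p^2$, $p>2$. Take $Ay=y-(1,0)$ and any $\lambda\in(0,2)$. Choose $b>0$ with $b(1+b^p)^{-1/p}=(\lambda/2)^{1/(p-2)}$. Then (1.2) interchanges $(1,b)$ and $(1,-b)$.

This cycle depends on the position of the origin: condition (1.1) is translation invariant, but (1.2) is not. If the origin is moved to the current iterate before each step, (1.2) becomes

$$x_{n+1}=x_n-\lambda v_n,\qquad v_n\in J^{-1}(Ax_n). \tag{1.3}$$

For linear $A$, the two schemes are the same under the substitution $Jy_n=Ax_n$, $y_n=v_n$. We ask:

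*Can the geometric constant $L_1$ be removed altogether, so that one step size, depending only on $k$ and $L$, serves for every norm? If so, how small must it be?*

The scheme (1.3) is steepest descent for the given norm (see, e.g., Vainberg 1973). Two cases are classical.

- If $A$ is a gradient, its potential decreases for $\lambda L<2$ in every norm (see, e.g., Kelner et al. 2014). This includes the Gauss–Southwell rule (Griebel and Oswald 2012; Nutini et al. 2015). For the difficulties that greedy methods meet without symmetry, see Cancès et al. (2013).
- If $E$ is uniformly convex and $\rho$ is the modulus of smoothness of $E^*$, the usual one-step estimate gives $\|Ax_{n+1}\|\le(1-\lambda k+2\rho(\lambda L))\|Ax_n\|$. The resulting step depends on the norm, and the estimate gives nothing when the dual ball has corners.

Davydov et al. (2023) treat forward steps in arbitrary finite-dimensional norms, but for accretive-type maps $E\to E$. We know of no earlier norm-independent step size under (1.1) alone.

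In this paper we answer the question. Let $\Lambda(\kappa,D)$ be the supremum of the $\varepsilon$ such that all sequences (1.3) converge whenever $E$ is $D$-Hilbertian, $L/k\le\kappa$ and $0<\lambda L\le\varepsilon$. Let $\Lambda(\kappa)=\Lambda(\kappa,\sqrt\kappa)$ be the same quantity over all Banach spaces. Let $\Lambda_{\rm aff}(\kappa)$ be its analogue for affine $A$.

**Theorem 1.3** *We have $\Lambda(\kappa)>0$ for every $\kappa\ge1$. Moreover:*

*(a) There are absolute constants $c,C,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $2\le D\le\sqrt\kappa$,*
$$e^{-CD\kappa}\le\Lambda(\kappa,D)\le e^{-cD\kappa}.$$
*In particular, $\Lambda(\kappa)=\exp(-\Theta(\kappa^{3/2}))$.*

*(b) $\Lambda_{\rm aff}(\kappa)=\exp(-(\pi/2+o(1))\kappa)$ as $\kappa\to\infty$.*

*(c) For every fixed $D>1$, $\Lambda(\kappa,D)$ is exponentially small as $\kappa\to\infty$, although $\Lambda(\kappa,1)\ge2/\kappa$.*

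By the substitution above, (b) also gives the critical step of the original scheme for linear maps, when (1.2) is read as $f_{n+1}=f_n-\lambda Ay_n$ with $y_n\in J^{-1}f_n$. Our examples have exponentially large dimension. They obstruct this particular iteration, not other methods for solving $Au=0$.

The convergence proof does not use a decrease at each step. It shows that, unless $\|Ax_n\|$ decays, each of about $\log(1/(\lambda L))$ time scales contributes a fixed amount to a bounded Hilbert transform. A related logarithm, coming from triangular truncation, appears in the analysis of SOR by Oswald (1994). Cycles built on roots of unity were used for the heavy-ball method by Goujaud et al. (2023). Our nonlinear example borrows from Whitney's extension method the device of smoothing at the scale of the distance to a set (see Stein 1970, Chapter VI).

## Preliminaries

The convergence theorems allow variable steps:

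$$x_{n+1}=x_n-\lambda_nv_n,\qquad v_n\in J^{-1}(Ax_n),\qquad\lambda_n>0,\qquad\sum\lambda_n=\infty. \tag{2.1}$$

Write $g_n=Ax_n$, $r_n=\|g_n\|=\|v_n\|$ and $t_n=\sum_{i<n}\lambda_i$. Replacing $A$ by $A/L$ and $\lambda_n$ by $\lambda_nL$ reduces the convergence proofs to the case $L=1$, $k=1/\kappa$. Then

$$\|g_{n+1}-g_n\|\le\lambda_nr_n. \tag{2.2}$$

**Lemma 2.1** *Let $L=1$ and $\lambda_n\le1$. Suppose that $\sum_{i\ge n}\lambda_ir_i^2\le Kr_n^2$ for all $n$. Then $A$ has a unique zero $x^*$, and*
$$\|x_n-x^*\|\le\kappa\sqrt{2K}\,e^{-t_n/(2K)}\|x_0-x^*\|.$$

*Proof* Put $R_n=\sum_{i\ge n}\lambda_ir_i^2$. Then $R_{n+1}\le(1-\lambda_n/K)R_n$, so $R_n\le Ke^{-t_n/K}r_0^2$. By (2.2), $r_i^2-r_{i+1}^2\le2\lambda_ir_i^2$. Since $\liminf r_i=0$, summation gives $r_n^2\le2R_n$.

Now $k\|x_n-x_j\|\le r_n+r_j$, so $x_n$ converges to a zero $x^*$, which is unique by (1.1). Finally, $\|x_n-x^*\|\le\kappa r_n$ and $r_0\le\|x_0-x^*\|$. ∎

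For the examples, regard $H=\mathbb C^{m+1}$ as a real Euclidean space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and identify it with its dual.

**Lemma 2.2** *Let $x:\mathbb R\to H$ be smooth and $2\pi$-periodic, and let $A:H\to H$ satisfy*
$$(Ax(t),-x'(t'))=\varphi(t-t')\qquad\forall t,t'.$$
*For an integer $N\ge2$ put*
$$h=\frac{2\pi}N,\qquad x_n=x(nh),\qquad u_n=\frac{x_n-x_{n+1}}h,\qquad\varphi_n=\frac1h\int_{(n-1)h}^{nh}\varphi .$$
*Suppose that $|\varphi_n|<\varphi_0$ for $0<n<N$, and that $R>0$ satisfies $R|Ax_n|<\varphi_0$ for all $n$. Let $E$ be $H$ with the norm whose unit ball is the convex hull of $\{\pm u_n\}\cup\{|z|\le R\}$.*

*Then $J^{-1}(Ax_n)=\{\varphi_0u_n\}$. Hence $\{x_n\}$ is a nonconstant periodic solution of (1.3) with $\lambda=h/\varphi_0$. Moreover,*
$$R\|z\|\le|z|\le\max\{R,\sup|x'|\}\,\|z\|, \tag{2.3}$$
*and every complex diagonal matrix $B$ satisfies*
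$$\|B\|_{E\to E^*}\le\max\Big\{R^2|B|,\ R\sup_t|Bx'(t)|,\ \sup_{t,t'}|(Bx'(t),x'(t'))|\Big\}. \tag{2.4}$$

*Proof* The vector $u_j$ is the mean of $-x'$ over $[jh,(j+1)h]$, so $(Ax_n,u_j)=\varphi_{n-j}$. Thus the functional $Ax_n$ has maximum $\varphi_0$ on the unit ball and attains it only at $u_n$. This gives the first assertion. Both inequalities are checked on the generators of the unit ball, using $|B^*z|=|Bz|$. ∎

Both examples use a curve

$$x(t)=\Big(e^{it},\ \big(j^{-1}\sqrt{\mu_j}\,e^{ijt}\big)_{j=1}^m\Big),\qquad |x'|^2=1+\sum_j\mu_j. \tag{2.5}$$

Suppose that, along this curve, $A$ multiplies the coordinate $j^{-1}\sqrt{\mu_j}e^{ijt}$ by $\alpha-is$, with $\alpha,s$ real. Then this coordinate contributes

$$\frac{\mu_j}{j}\,(s\cos jt-\alpha\sin jt) \tag{2.6}$$

to $\varphi(t)$. For the initial coordinate, take frequency and weight equal to $1$.

We also use two standard facts (Zygmund 1959). The partial sums of $\sum j^{-1}\sin jt$ are uniformly bounded, and

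$$\sum_{j\ge1}\frac{\cos jt}{j^2}=\frac{\pi^2}6-\frac{\pi|t|}2+\frac{t^2}4\qquad(|t|\le2\pi). \tag{2.7}$$

## Main results

### Convergence in arbitrary Banach spaces

Let $L=1$, and let $\{x_n\}$ satisfy (2.1) with $\lambda_n\le\varepsilon\le1$. Fix $N\ge1$ and put $T=t_N$. Define $v(t)=v_n$ on $[t_n,t_{n+1})$ for $n<N$, and $v=0$ outside $[0,T)$. For $t\in\mathbb R$ set

$$x(t)=x_0-\int_0^tv,\qquad g(t)=Ax(t),\qquad w(t)=-g'(t).$$

The map $g$ is Lipschitz with values in a space isomorphic to a Hilbert space. It is therefore the integral of its derivative, and $\|w(t)\|\le\|v(t)\|$ almost everywhere. Put

$$\Sigma=\int\|v\|^2=\sum_{n<N}\lambda_nr_n^2,\qquad a(s)=\int\langle w(t-s),v(t)\rangle\,dt .$$

Let $|\cdot|$ denote an equivalent inner product norm on $E$, and also its dual norm. Let $\hat v,\hat w$ be the unitary Fourier transforms, with values in the complexified spaces. For $y>0$ define

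$$X(y)=\frac y2\int_{\mathbb R}e^{-y|s|}a(s)\,ds,\qquad Y(y)=\int_{\mathbb R}\frac{y|\theta|}{y^2+\theta^2}\,|\hat v(\theta)|\,|\hat w(\theta)|\,d\theta .$$

**Lemma 3.1** *For every $y>0$,*

$$X(y)\ge k\Big(1-7\varepsilon-\frac{21}y\Big)\Sigma-\frac{r_0^2}4, \tag{3.1}$$

$$X(y)\le Y(y)+3\varepsilon y\,\Sigma+\frac{r_0^2}2. \tag{3.2}$$

*Proof* We begin with (3.1). For $s>0$, Fubini's theorem gives

$$\Delta(s):=\int\langle g(t-s)-g(t),\,x(t-s)-x(t)\rangle\,dt=\int(s-|u|)_+\,a(u)\,du .$$

Since $\int_0^\infty y^2e^{-ys}(s-|u|)_+\,ds=e^{-y|u|}$, it follows that

$$X(y)=\frac{y^3}2\int_0^\infty e^{-ys}\Delta(s)\,ds. \tag{3.3}$$

Suppose that $\sigma:=s+\varepsilon<1/7$. Let $s\le t<T$, with $t\in[t_n,t_{n+1})$ and $t-s\in[t_j,t_{j+1})$. Then $t_n-t_j\le\sigma$. By (2.2),
$$\|g_i-g_n\|\le\sigma\max_{j\le l\le n}r_l\qquad(j\le i\le n).$$
Hence this maximum is at most $r_n/(1-\sigma)$, and $\|g_i-g_n\|\le\alpha r_n$ with $\alpha=7\sigma/6<1/6$. Therefore

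$$\langle g_n,v_i\rangle\ge r_i(r_i-\alpha r_n)\ge(1-\alpha)(1-2\alpha)r_n^2\ge(1-3\alpha)r_n^2 .$$

Testing $x(t-s)-x(t)=\int_{t-s}^tv$ against $g_n$, we obtain
$$\|x(t-s)-x(t)\|^2\ge s^2(1-7\sigma)\|v(t)\|^2.$$
Also $r_n\le e^{t_n}r_0$, so $\int_0^s\|v\|^2\le se^{2s}r_0^2\le r_0^2/4$. Strong monotonicity now gives

$$\Delta(s)\ge ks^2\big[(1-7s-7\varepsilon)\Sigma-r_0^2/4\big].$$

This also holds when $\sigma\ge1/7$, because $\Delta\ge0$. Substituting into (3.3) and using $k\le1$ proves (3.1).

We turn to (3.2). For $t\in[t_n,t_{n+1})$ with $n<N$, we have $\|g(t)-g_n\|\le\varepsilon r_n$. Thus

$$\langle g(t),v(t)\rangle\ge\tfrac12\|g(t)\|^2+\tfrac12\|v(t)\|^2-3\varepsilon\|v(t)\|^2 .$$

On the other hand, $\langle g(t-s),v(t)\rangle\le\frac12\|g(t-s)\|^2+\frac12\|v(t)\|^2$. Subtract and integrate over $[0,T]$. Since $g=g_0$ on $(-\infty,0]$, we get, for $s>0$,

$$\int_0^sa=\int_0^T\langle g(t-s)-g(t),v(t)\rangle\,dt\le\frac{sr_0^2}2+3\varepsilon\Sigma .$$

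Integration against $y^2e^{-ys}\,ds$ yields

$$y\int_0^\infty e^{-ys}a(s)\,ds\le\frac{r_0^2}2+3\varepsilon y\,\Sigma .$$

The left side minus $X(y)$ equals $\int\langle K_y*w,v\rangle\,dt$, where $K_y(s)=\frac y2\operatorname{sgn}(s)e^{-y|s|}$. Convolution with $K_y$ has multiplier $-iy\theta/(y^2+\theta^2)$. By Plancherel's theorem, the difference has modulus at most $Y(y)$. ∎

**Theorem 3.2** *Let $E$ be $D$-Hilbertian and let $A$ satisfy (1.1); one may always take $D=\sqrt\kappa$. Let $\{x_n\}$ satisfy (2.1) with*
$$\lambda_nL\le\frac{e^{-\pi D\kappa/2}}{3500\,\kappa}.$$
*Then $\{x_n\}$ converges strongly to the unique zero $x^*$ of $A$. With $K=\kappa(\frac\pi2D\kappa+4)$,*
$$\|x_n-x^*\|\le\kappa\sqrt{2K}\,e^{-Lt_n/(2K)}\|x_0-x^*\|. \tag{3.4}$$

*Proof* Assume $L=1$. Put $\ell=\frac\pi2D\kappa+4$ and $\varepsilon=e^{-\ell}/(63\kappa)$. Since $63e^4<3500$, we have $\lambda_n\le\varepsilon$.

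Choose the inner product norm so that $|v|\le D\|v\|$ and $|w|\le\|w\|$. We have

$$\int_0^\infty\frac{y|\theta|}{y^2+\theta^2}\,\frac{dy}y=\frac\pi2\qquad(\theta\ne0). \tag{3.5}$$

By the Cauchy–Schwarz inequality and Plancherel's theorem, $\int_0^\infty Y(y)\,dy/y\le\frac\pi2D\Sigma$.

Integrate (3.1) and (3.2) against $dy/y$ over $[21,21e^\ell]$. Using $7\varepsilon\ell\le1$ and $63\varepsilon e^\ell=k$, we obtain

$$k(\ell-2)\Sigma-\frac{\ell r_0^2}4\le\frac\pi2D\Sigma+k\Sigma+\frac{\ell r_0^2}2 .$$

By the choice of $\ell$, this says $k\Sigma\le\frac34\ell r_0^2$. Hence $\Sigma\le Kr_0^2$. The bound is independent of $N$ and applies to every tail of the sequence, so Lemma 2.1 completes the proof. ∎

### Convergence for affine maps

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $A$ be affine and satisfy (1.1) with $\kappa\ge10$. If $\{x_n\}$ satisfies (2.1) and $\lambda_nL\le c\,\kappa^{-7}e^{-\pi\kappa/2}$, then (3.4) holds with $K=\kappa^2$.*

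*Proof* Assume $L=1$, and put $\varepsilon=c\,\kappa^{-7}e^{-\pi\kappa/2}$ with $c<1/63$. Let $B$ be the linear part of $A$. Use the inner product norm $|z|^2=\kappa\langle Bz,z\rangle$, for which $\|z\|\le|z|\le\sqrt\kappa\|z\|$.

By Lemma 2.1, it suffices to rule out $\Sigma>\kappa^2r_0^2$. Suppose that this inequality holds. The measures
$$d\mu=\Sigma^{-1}|\hat v|^2d\theta,\qquad d\nu=\kappa^2\Sigma^{-1}|\hat w|^2d\theta$$
have masses at most $\kappa$ and $\kappa^2$, respectively. Since $w=Bv$, the even part of $a(s)$ is $k\int(v(t-s),v(t))\,dt$. Therefore

$$Z(y):=\frac{X(y)}{k\Sigma}=\int\frac{y^2}{y^2+\theta^2}\,d\mu .$$

Let $P(y)$ and $Q(y)$ be the integrals of $y|\theta|/(y^2+\theta^2)$ against $\mu$ and $\nu$. Lemma 3.1 and the Cauchy–Schwarz inequality give

$$Z(y)\ge1-\frac2\kappa\quad(y\ge21\kappa),\qquad Z(y)\le\sqrt{P(y)Q(y)}+\frac2\kappa\quad\Big(y\le\frac1{3\varepsilon\kappa^2}\Big). \tag{4.1}$$

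Put $F(y)=\frac2\pi\int\arctan(y/|\theta|)\,d\mu$. Then $F\le\kappa$ and $yF'(y)=\frac2\pi P(y)$. For $z>0$,

$$\frac2\pi\arctan z\le\frac{z^2+z}{1+z^2},\qquad\frac{z^2}{1+z^2}\le\frac2\pi\arctan(\kappa^2z)+\frac1{\kappa^2}.$$

The first inequality holds because its right side is at least $\min\{z,1\}$. The second follows from $1-\frac2\pi\arctan u\le1/u$. Integration against $\mu$ gives $F\le Z+P$ and $F(y)\ge Z(y/\kappa^2)-1/\kappa$.

On $I=[21\kappa^3,\,1/(3\varepsilon\kappa^2)]$, (4.1) therefore yields

$$F\ge1-\frac3\kappa,\qquad 1\le\frac PF+\frac{\sqrt{PQ}}F+\frac2{\kappa-3}. \tag{4.2}$$

Using $P=\frac\pi2yF'$ and (3.5), we have

$$\int_I\frac PF\,\frac{dy}y\le\frac\pi2\log\frac\kappa{1-3/\kappa},\qquad\int_I\frac P{F^2}\,\frac{dy}y\le\frac{\pi/2}{1-3/\kappa},\qquad\int_IQ\,\frac{dy}y\le\frac\pi2\kappa^2 .$$

Let $\ell=\int_Idy/y$. Integrating the second inequality in (4.2) and applying Cauchy–Schwarz gives

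$$\ell\Big(1-\frac2{\kappa-3}\Big)\le\frac\pi2\log\frac\kappa{1-3/\kappa}+\frac{\pi\kappa/2}{\sqrt{1-3/\kappa}} .$$

Hence $\ell\le\frac\pi2\kappa+\frac\pi2\log\kappa+C$ with $C$ absolute. But $\ell=\frac\pi2\kappa+2\log\kappa+\log\frac1{63c}$, a contradiction when $c$ is small enough. ∎

### Periodic sequences for linear maps

**Theorem 5.1** *Let $D>1$ and $0<\alpha<\frac\pi2(1-D^{-2})$. For every sufficiently large $\kappa$, there exist a finite-dimensional $D$-Hilbertian space, a linear map satisfying (1.1) with $L/k\le\kappa$, and a step with $\lambda L\le e^{-\alpha\kappa}$, for which (1.3) has a nonconstant periodic solution.*

*Proof* Fix $\omega,\delta\in(0,1)$ such that

$$\frac{\omega^{-1/2}}{1-\delta}<D,\qquad\frac\pi2\,\frac{(1-\omega)(1-\delta)^2}{1+\delta}>\alpha. \tag{5.1}$$

We let $m\to\infty$; implied constants may depend on $\omega$ and $\delta$. For $1\le j\le m$ put

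$$\beta=\frac{1-\omega}{\log m},\qquad\sigma_j=1-\beta\log j\in[\omega,1],\qquad\mu_j=\frac\beta{j\sigma_j^2},$$

$$L=\frac{2(1+\delta)}{\pi\beta},\qquad s_j=L\sigma_j,\qquad s_0=L^{3/4}.$$

Take the curve (2.5) and $A=\operatorname{diag}(1-is_j)_{j=0}^m$. Let $N=\lfloor\beta m\rfloor$ and $R=1-\delta$. By (2.6),

$$\varphi(t)=s_0\cos t-\sin t+\frac{2(1+\delta)}\pi\sum_{j\le m}\frac{\cos jt}{\sigma_jj^2}-\sum_{j\le m}\frac{\mu_j}j\sin jt .$$

*Step 1: the behaviour of $\varphi$.* For $1/m\le|t|\le\pi$, put $\sigma(t)=1+\beta\log|t|\ge\omega$. Comparison with an integral gives

$$1+\sum_{j\le1/|t|}\mu_j=\frac1{\sigma(t)}+O(\beta). \tag{5.2}$$

Also $|\sigma_j^{-1}-\sigma(t)^{-1}|\le\omega^{-2}\beta\,|\log(j|t|)|$ and $\mu_j\le\omega^{-2}\beta/j$. Splitting the sums at $j=1/|t|$ shows that

$$\sum_{j\ge1}\frac{1-\cos jt}{j^2}\,|\log(j|t|)|=O(|t|),\qquad\sum_{j\ge1}\frac1j\Big|\frac{\sin jt}{jt}-\mathbf 1_{\{j|t|\le1\}}\Big|=O(1).$$

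Together with (2.7) and (5.2), these estimates give

$$\varphi(0)-\varphi(t)=s_0(1-\cos t)+\frac{(1+\delta)|t|+t}{\sigma(t)}+O\Big(t^2+\beta|t|+\frac1m\Big). \tag{5.3}$$

By (5.2), $\sum_{j\le m}\mu_j=O(1)$. Since $1/\sigma_j$ is monotone and bounded, Abel summation gives, for all $t$,

$$\varphi'(t)=-s_0\sin t+O(1). \tag{5.4}$$

*Step 2: the hypotheses of Lemma 2.2.* Note that $mh\sim2\pi/\beta$ and $s_0h\to0$. For large $m$, the term $s_0(1-\cos t)$ absorbs $O(t^2)$, and $|t|/\sigma(t)$ increases with $|t|$. Thus (5.3) gives

$$\varphi(0)-\varphi(t)\ge\frac{3\delta h}{4\sigma(h)}\qquad(h\le|t|\le\pi).$$

For $-h\le t\le0$ we have, uniformly,
$$\varphi(0)-\varphi(t)=\frac{\delta|t|}{\sigma(h)}+o(h).$$
For $|t|\ge1/m$ this follows from (5.3), because $\sigma(t)-\sigma(h)=O(\beta\log(1/\beta))$. For $|t|<1/m$ it follows from (5.4). Hence

$$\varphi(0)-\varphi_0=\frac{\delta h}{2\sigma(h)}+o(h),$$

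and so $\varphi_n<\varphi_0$ for $1<n<N$. Also $\varphi_0-\varphi_1=h(Au_0,u_0)=h|u_0|^2>0$.

For the bound from below, use $s_0(1+\cos t)-\sin t\ge-1/(2s_0)$ and $\sum_{j\ge1}j^{-2}(1+\cos jt)\ge\pi^2/12$. They give $\varphi(t)+\varphi(0)\ge\pi/6-o(1)$ for all $t$. Thus $\varphi_n>-\varphi_0$.

Finally, $|Ax(t)|^2=s_0^2+O(L)$ and $\varphi_0=s_0+O(1)$. So $R|Ax_n|<\varphi_0$ for large $m$, and Lemma 2.2 applies.

*Step 3: the constants.* By (2.3), $(Az,z)=|z|^2\ge R^2\|z\|^2$, so we may take $k=R^2$. Moreover,

$$|A|\le\sqrt{1+L^2},\qquad|Ax'(t)|^2=(1-\omega+o(1))L^2,$$

$$|(Ax'(t),x'(t'))|=|\varphi'(t-t')|\le s_0+O(1).$$

By (2.4), $A$ is $L$-Lipschitz for large $m$. Since $|x'|^2=\omega^{-1}+o(1)$, (2.3) and (5.1) show that $E$ is $D$-Hilbertian. The step $\lambda=h/\varphi_0$ satisfies

$$\log\frac1{\lambda L}\sim\log m=\frac\pi2\,\frac{(1-\omega)(1-\delta)^2}{1+\delta}\cdot\frac Lk .$$

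Given $\kappa$, take the largest $m$ with $L/k\le\kappa$. Then $L/k\sim\kappa$, and (5.1) completes the proof. ∎

### Periodic sequences for nonlinear maps

In the linear example, the large Euclidean length of $x'$ makes $A$ strongly dissipative along the curve. We now remove that dissipation by bending the symmetric part of $A$ along the curve.

**Theorem 6.1** *There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $2\le D\le\sqrt\kappa$. There exist a finite-dimensional $D$-Hilbertian space, a $C^\infty$ map satisfying (1.1) with $L/k\le\kappa$, and a step with $\lambda L\le e^{-cD\kappa}$, for which (1.3) has a nonconstant periodic solution.*

*Proof* Here $c$ and $C$ denote positive absolute constants. Let $N$ be even and larger than a suitable absolute constant. Let $\eta>0$ be smaller than a suitable absolute constant. In $H=\mathbb C\oplus\mathbb C^N$, take the curve (2.5) with $\mu_j=\eta^2/j$:

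$$x(t)=(e^{it},\gamma(t)),\qquad\gamma_j(t)=\eta j^{-3/2}e^{ijt},\qquad M:=|x'|^2=1+\eta^2\sum_{j\le N}\frac1j .$$

*Step 1: the map.* Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[1/2,2]$, with $\chi(1)=1$. For $\xi\in\mathbb C$ and $q\in\mathbb C^N$ define

$$\Gamma_j(\xi,q)=\chi(|\xi|)\,\gamma_j(\arg\xi)\,e^{-j^2|q|^2},\qquad G(\xi,q)=\partial_\xi\Gamma(\xi,q).$$

All derivatives are real derivatives. The derivatives of order $r\le2$ of $\chi(|\xi|)(\xi/|\xi|)^j$ are bounded by $Cj^r$. Writing $z_j=j|q|$, we get

$$|\partial_q\Gamma_j|+|q|\,|\partial_\xi^2\Gamma_j|+|q|\,|\partial_q\partial_\xi\Gamma_j|\le C\eta j^{-1/2}(z_j+z_j^2)e^{-z_j^2}.$$

The sum $\sum_jj^{-1}(z_j+z_j^2)^2e^{-2z_j^2}$ is bounded independently of $q$ and $N$. Hence, with $dG$ denoting the full derivative of $G$,

$$|\partial_q\Gamma|\le C\eta\le\tfrac12,\qquad|q|\,|dG|\le C\eta. \tag{6.1}$$

By the contraction principle and the inverse function theorem,
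$$\Phi(\xi,q)=(\xi,\ q+\Gamma(\xi,q))$$
is a smooth diffeomorphism of $H$. Define

$$A_1(\Phi(\xi,q))=(\xi-G(\xi,q)^*q,\ q),\qquad s=4\eta^{-2},\qquad S\zeta=-is\,\zeta,\qquad A=A_1+S .$$

Since $\Phi(e^{it},0)=x(t)$, we have $A_1x(t)=(e^{it},0)$.

*Step 2: the periodic sequence.* By (2.6) and (2.7), on $[0,2\pi]$ we have

$$\varphi(t)=s\cos t+\psi(t)+e(t),\qquad\psi(t)=(\pi-t)^2-\frac{\pi^2}3-\sin t,$$

where $e(t)=-4\sum_{j>N}j^{-2}\cos jt$ is even and $|e|\le4/N$. Recall that $\varphi_N=\varphi_0$.

Let $\psi_n$ be the mean of $\psi$ over $[(n-1)h,nh]$, for $1\le n\le N$. We have $\psi_1<\psi_N$, and hence $\varphi_1<\varphi_0$. Since $\psi''\ge1$, the second differences of $\psi_n$ are at least $h^2$. Therefore

$$\psi_n\le\psi_N-\frac{h^2}2(n-1)(N-n)<\psi_N-\frac8N\qquad(1<n<N).$$

Because $N$ is even, the means of $\cos t$ over these intervals have modulus at most $(\sin h)/h$, which is their value at $n=N$. It follows that $\varphi_n<\varphi_0$ for $1<n<N$, and also that

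$$\varphi_n+\varphi_0\ge\psi_n+\psi_N-\frac8N\ge\frac{\pi^2}3-1-\frac CN>0 .$$

Moreover, $\varphi_0\ge0.9\,s$ and $|Ax(t)|\le1+s\sqrt{1+2\eta^2}\le1.5\,s$.

Thus Lemma 2.2 applies with $R=1/2$. It gives a periodic sequence with $\lambda\le2\pi/N$. By (2.3) and inspection of the generators of the unit ball,

$$\tfrac12\|\zeta\|\le|\zeta|\le\sqrt M\,\|\zeta\|,\qquad|a|\le\|\zeta\|\qquad\text{for }\zeta=(a,z)\in H. \tag{6.2}$$

*Step 3: the graph of $G$ is bounded in the new norm.* For $t\in[nh,(n+1)h]$,
$$|x'(t)+u_n|\le h\sup|x''|\le h(1+\eta N)\le1.$$
So $\|x'(t)\|\le3$ and $\|(0,\gamma'(t))\|\le5$ for all $t$.

Fix $(\xi,q)$ with $1/2\le|\xi|\le2$; elsewhere $G=0$. If $a\in\mathbb C$ is the unit radial vector at $\xi$, then $|Ga|\le C$. If $a$ is the unit angular vector, then

$$Ga=\frac{\chi(|\xi|)}{|\xi|}\big(\gamma_j'(\arg\xi)\,e^{-j^2|q|^2}\big)_j .$$

The last vector is the mean of $\gamma'(\arg\xi+t)$ over a centred Gaussian $t$ of variance $2|q|^2$. Thus $\|(0,Ga)\|\le10$. Combining the two directions and using (6.2), we obtain

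$$\|(a,Ga)\|\le C|a|,\qquad|Ga|\le C\sqrt M\,|a|\qquad\forall a\in\mathbb C. \tag{6.3}$$

*Step 4: monotonicity and the Lipschitz constant.* Fix a point $\Phi(\xi,q)$. For $\zeta=(a,z)$ and $\zeta'=(a',z')$, put

$$[\zeta,\zeta']=(a,a')+(z-Ga,\ z'-Ga'),\qquad[\zeta]=[\zeta,\zeta]^{1/2}.$$

Decomposing $\zeta=(a,Ga)+(0,z-Ga)$ and using (6.2) and (6.3) gives

$$c\|\zeta\|\le[\zeta]\le C\sqrt M\,\|\zeta\|. \tag{6.4}$$

Write $\zeta=d\Phi\,(a,b)$, so that $z-Ga=b+(\partial_q\Gamma)b$. Differentiating the definition of $A_1$ yields

$$(dA_1\,\zeta,\zeta')=(a,a')+(b,\ z'-Ga')-\big(q,\ dG(a,b)\,a'\big).$$

By (6.1), we have $|b|\le2[\zeta]$ and $|b-(z-Ga)|\le C\eta[\zeta]$. The last term above has modulus at most $C\eta[\zeta][\zeta']$. Hence

$$\big|(dA_1\,\zeta,\zeta')-[\zeta,\zeta']\big|\le C\eta[\zeta][\zeta']\le\tfrac12[\zeta][\zeta'] .$$

By (6.4) and integration along segments, $A_1:E\to E^*$ is $c$-strongly monotone and $CM$-Lipschitz.

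The map $S$ is skew, with $|S|=s$ and $|Sx'|=s\sqrt M$. Also

$$(Sx'(t),x'(t'))=s\sin(t-t')+4\sum_{j\le N}\frac{\sin j(t-t')}j$$

has modulus at most $Cs$. By (2.4), $\|S\|_{E\to E^*}\le Cs\sqrt M$. Thus $A$ satisfies (1.1) with

$$k=c\le1,\qquad L=C\big(M+\eta^{-2}\sqrt M\big). \tag{6.5}$$

*Step 5: the parameters.* Let $c_1>0$ be a small absolute constant. If $2\le D<1/c_1$, use Theorem 5.1 with $D=2$ and $\alpha=1$.

Otherwise put $d=c_1D\ge1$. Choose an even $N$ such that $\tau=\log N$ lies in $[c_1d\kappa,\,2c_1d\kappa]$, and put $\eta=d/\sqrt\tau$. Then $\eta^2\le D/\kappa\le\kappa^{-1/2}$, so $N$ and $\eta$ are admissible for large $\kappa$.

We have $M\le3d^2$. By (6.2), $E$ is $D$-Hilbertian, since $2\sqrt M\le4c_1D\le D$. By (6.5),

$$\frac Lk\le C\Big(d^2+\frac\tau d\Big)\le C(c_1^2+2c_1)\kappa\le\kappa$$

once $c_1$ is small enough. Finally, for large $\kappa$,
$$\lambda L\le\frac{2\pi\kappa}N\le e^{-\tau/2}\le e^{-c_1^2D\kappa/2}.\qquad∎$$

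*Proof of Theorem 1.3* Positivity of $\Lambda(\kappa)$ follows from Theorems 1.2 and 3.2. Part (a) follows from Theorems 3.2 and 6.1. Part (b) follows from Theorem 4.1 and from Theorem 5.1 with $D$ arbitrarily large. Part (c) follows from Theorem 5.1 and Zarantonello's theorem. ∎

## Open Question

For affine maps, Theorem 1.3 identifies the leading constant in the exponent. For general maps we have proved only

$$0<\liminf_{\kappa\to\infty}\frac{\log(1/\Lambda(\kappa))}{\kappa^{3/2}}\le\limsup_{\kappa\to\infty}\frac{\log(1/\Lambda(\kappa))}{\kappa^{3/2}}\le\frac\pi2 .$$

Does the limit exist, and what is its value?
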